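\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\vr{\mathbf}
\def\X{\mathcal{X}}
\def\Cifb{C_{\mathrm{IFB}}}

\title{Universal communication over modulo-additive channels: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is a universal compressor needed in order to communicate universally? For the modulo-additive channel with $q$ letters and a fixed, unknown noise sequence, Lomnitz and Feder showed that a repeatedly used block code cannot reliably exceed the rate $(1-\rho)\log q$, where $\rho$ is the finite state compressibility of the noise. They also showed that a system with common randomness and one feedback bit per channel use attains this rate asymptotically for every noise sequence. A short proof of both statements is given in the same model. The decoder tests directly the quantity that defines $\rho$: the number of bits that the best finite state encoder saves on a word. This saving is subadditive and is large on few words. These two facts replace the universal source code and its optimality theorem. No entropy is used, and the only coding result invoked is the existence of prefix codes under Kraft's inequality.
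\end{abstract}

\section{Introduction}
Consider the channel $y_i=x_i+z_i$ over the integers modulo $q$, where the noise $\vr z$ is an individual sequence, fixed in advance and unknown at both ends. No positive rate can be promised beforehand. With feedback and common randomness, however, the rate can follow the noise that actually occurs. Shayevitz and Feder \cite{SF} attained $\log q$ less the empirical entropy of the noise letters, and Eswaran et al.\ \cite{ESSG} obtained such rates with feedback of vanishing rate.

Lomnitz and Feder \cite{LF} gave the problem a competitive form. Their target is the iterated finite block (IFB) capacity $\Cifb$, the best reliable rate of a block code that is designed for $\vr z$ and applied unchanged to every block. Their main result has two parts:
\[
\Cifb\le(1-\rho(\vr z))\log q ,
\]
where $\rho$ is the finite state compressibility of Ziv and Lempel \cite{LZ}, and the right-hand side is attainable without knowing $\vr z$. Misra and Weissman \cite{MW} extended the comparison to finite state schemes with feedback. More recently, Merhav \cite{Merhav} studied the different problem of communicating at a fixed rate, without feedback, against a known set of noise sequences.

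This paper gives an elementary, self-contained proof of both parts, for every finite alphabet and every noise sequence. The repeated rateless transmission of \cite{LF} is kept. The contribution is a different termination test, whose analysis leads straight to the definition of $\rho$, and a counting proof of the upper bound.

Section~\ref{sec:motivation} explains which steps of the earlier proofs are removed, and Section~\ref{sec:overview} outlines the argument. Definitions are in Section~\ref{sec:defs}, the theorems in Section~\ref{sec:results}, and an extension and further credits in Section~\ref{sec:discussion}. The whole proof of the main result is in Appendices~\ref{app:converse}--\ref{app:rho}.

\section{Motivation}\label{sec:motivation}
The earlier achievability proofs first attain a rate expressed through an auxiliary measure of the noise. A source coding theorem is then needed to compare that measure with $\rho$.
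\begin{itemize}
\item In \cite{LF} the measure is the length of a sequential source code. The analysis tracks terminated and unterminated code lengths under two regularity assumptions. These are verified for a suitably terminated LZ78 code, and the optimality theorem of that code \cite[Thm.~2]{LZ} is then invoked.
\item In \cite[Thm.~8]{LFgen} the measure is a causal probability assignment. A universal assignment must then be supplied, as is done in \cite[\S VI]{LF} with a mixture of Krichevsky--Trofimov distributions and a bound on its regret. The outcome is an empirical block entropy, which still has to be related to $\rho$.
\item In \cite{MW} the scheme of \cite{SF} is run over blocks, and $\rho$ is reached through its characterization by empirical entropies \cite[Thm.~3]{LZ}.
\end{itemize}
The auxiliary measure can be dispensed with. The receiver never has to compress the noise. It only has to recognize that a candidate noise word is compressible by \emph{some} small machine, and there are few enough machines for a union bound to cover all of them.

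\section{Overview of the main results}\label{sec:overview}
Let $N_s(\vr w)$ be the number of bits saved on the word $\vr w$ by the best information lossless encoder with $s$ states.

For the upper bound, take a block code with $M$ messages, and let $p(\vr w)$ be its probability of success under the noise word $\vr w$. The average of $p$ over all noise words is exactly $1/M$. Hence there is a prefix code that saves at least $p(\vr w)\log M-2$ bits on each $\vr w$. A block code that usually succeeds therefore compresses the noise by about as many bits as it conveys.

For achievability, the message is cut into packets of $K$ bits. A packet is sent by a random codeword until some candidate for the noise in the current frame saves $T$ bits, where $T$ is slightly larger than $K$. Wrong candidates are uniformly distributed and rarely save that much. The true noise saves about $T$ bits in each completed frame, so by subadditivity there are at least about $N_s(\vr z^n)/T$ frames. Each carries $K\approx T$ bits, and so about $N_s(\vr z^n)$ bits get through.

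\section{Channel model and definitions}\label{sec:defs}
\subsection{Notation and channel model}
The alphabet is $\X=\mathbb{Z}_q$, $q\ge2$, and logarithms are binary. The channel is $y_i=x_i+z_i$, where $\vr z\in\X^\infty$ is fixed. The length of a word is $|\vr w|$. Further, $\vr z_a^i=(z_a,\ldots,z_i)$, $\vr z^n=\vr z_1^n$, and $\vr z_i^{[k]}=\vr z_{(i-1)k+1}^{ik}$. A word counts as a prefix of itself.

\subsection{Finite state compressibility}
A finite state encoder $F$ starts in an initial state. For each pair of a state and an input letter it has a next state and a binary output string, possibly empty. Its total output on $\vr w$ is $F(\vr w)$. It is \emph{information lossless} if, from any starting state, the input is determined by that state, the output and the final state. Let $\mathcal F(s)$ be the set of such encoders with at most $s$ states, with any choice of initial state. Following \cite{LZ},
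\[
\rho(\vr z)=\lim_{s\to\infty}\limsup_{n\to\infty}\ \min_{F\in\mathcal F(s)}\frac{|F(\vr z^n)|}{n\log q}.
\]
Define the \emph{saving}
\[
N_s(\vr w)=|\vr w|\log q-\min_{F\in\mathcal F(s)}|F(\vr w)| .
\]
It is zero on the empty word, at most $|\vr w|\log q$, and nondecreasing in $s$. The definition of $\rho$ thus reads
\begin{equation}\label{eq:rho}
(1-\rho(\vr z))\log q=\sup_s\ \liminf_{n\to\infty}\frac{N_s(\vr z^n)}{n}.
\end{equation}

\subsection{IFB capacity}
A block code of length $k$ is a pair of maps $E:\{1,\ldots,M\}\to\X^k$ and $D:\X^k\to\{1,\ldots,M\}$. For $\vr w\in\X^k$, let $p(\vr w)$ be the fraction of messages $m$ with $D(E(m)+\vr w)=m$. The average error probability of the code over $b$ blocks is
\[
P_e=1-\frac1b\sum_{i=1}^b p\big(\vr z_i^{[k]}\big).
\]

\begin{definition}[IFB capacity \cite{LF}]
A rate $R\ge0$ is \emph{IFB achievable} if for every $\epsilon>0$ there is a length $k$ such that, for all large $b$, some code of length $k$ with $M\ge2^{kR}$ has $P_e\le\epsilon$ over $b$ blocks. The code may depend on $\vr z$ and $b$. The supremum of these rates is $\Cifb$.
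\end{definition}

\subsection{Competitive universality}
An \emph{adaptive system} of length $n$ is given an infinite string of message bits. Its two ends share a random variable, and the receiver returns one noiseless feedback bit after each channel use. By time $n$ the receiver outputs a bit string, whose length it chooses. The system \emph{delivers rate $R$ with error $\epsilon$} over $\vr z$ if, for every message, with probability at least $1-\epsilon$ the output is a prefix of the message and has at least $nR$ bits.

\begin{definition}[IFB universality]
A sequence of adaptive systems, one for each $n$, is \emph{IFB universal} if for every $\vr z$ and $\epsilon,\delta>0$, it delivers rate $\Cifb-\delta$ with error $\epsilon$ for all large $n$.
\end{definition}

\section{Universal communication over the modulo-additive channel}\label{sec:results}
\subsection{A bound on the IFB capacity}
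\begin{theorem}[{\cite[Thm.~1]{LF}}]\label{thm:converse}
For every $\vr z\in\X^\infty$,
\[
\Cifb\le(1-\rho(\vr z))\log q .
\]
\end{theorem}
The proof is in Appendix~\ref{app:converse}.

\subsection{Universally attaining the bound}
Achievability is first stated for a finite length, with an overhead that does not depend on the noise.

\begin{theorem}\label{thm:finite}
Let $n,s\ge1$ be integers, let $0<\epsilon<1$, and put
\[
c=(sq+2)\log(nsq)+\log(1/\epsilon).
\]
There is an adaptive system of length $n$ that, over every $\vr z$, delivers with error $\epsilon$ the rate
\begin{equation}\label{eq:finite}
\frac{N_s(\vr z^n)}{n}-2\sqrt{\frac{c\log q}{n}}-\frac1n .
\end{equation}
\end{theorem}
The system and its analysis are in Appendix~\ref{app:finite}. Letting $s$ grow with $n$ (Appendix~\ref{app:rho}) gives the guarantee of \cite[Thm.~3]{LF}.

\begin{theorem}\label{thm:rho}
There is a sequence of adaptive systems, depending only on $q$, with the following property. For every $\vr z\in\X^\infty$, every $\epsilon,\delta>0$ and all large $n$, the $n$-th system delivers rate $(1-\rho(\vr z))\log q-\delta$ with error $\epsilon$.
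\end{theorem}

\begin{corollary}\label{cor:univ}
This sequence of systems is IFB universal.
\end{corollary}

\section{Discussion and extensions}\label{sec:discussion}
\subsection{Prescribed source codes}
The system of \cite{LF} is built on LZ78, through a theorem that covers a class of sequential source codes. That theorem is not needed above. For completeness, it is recovered in Appendix~\ref{app:L} from the same argument.

\begin{theorem}\label{thm:L}
Let $L$ be the length function of a one-to-one binary code on $\X^n$, and let $0<\epsilon<1$. There is an adaptive system of length $n$ that, over every $\vr z$, delivers with error $\epsilon$ the rate
\[
\log q-\frac{L(\vr z^n)}{n}-3\sqrt{\frac{\log q}{n}\log\frac{nq}{\epsilon}} .
\]
\end{theorem}
This contains \cite[Thm.~2]{LF}, without its two assumptions on the code and with no larger overhead. In particular it applies to the LZ78 lengths. The proof uses a probability assignment as the metric, an idea taken from \cite{LFgen}, and no novelty is claimed for it.

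\subsection{Other comments}
For fixed $q$ and $\epsilon$, the overhead in \eqref{eq:finite} vanishes whenever $s=o(n/\log n)$. By comparison, the bound obtained through LZ78 has a term of order $\log s/\log n$ (see \cite[\S VI]{LF}). On the other hand, $N_s$ is defined by a minimum over machines, and no efficient way to evaluate it is claimed. The separate results of \cite[\S VI]{LF} on minimax redundancy are not reproved here.

Several ingredients come from earlier work. Repeated rateless transmission appears in \cite{ESSG,LF,LFgen}, and the view of the transmitted bits as an accumulated saving is from \cite{LF}. Decoding a random code against an arbitrary small set of noise words is standard; see, for example, \cite{BZ}. Superadditivity of finite state description length, combined with a count of short descriptions, was used by Kozachinskiy and Shen \cite{KS} to simplify results on normal sequences and finite state dimension. The same pair of properties is applied here to a decoder.

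In the upper bound, two steps follow \cite{LF}: running a block source code as a finite state machine, and grouping blocks to remove a rounding loss. Converting a channel code into a source code for the noise goes back to syndrome source coding \cite{Ancheta}, and a conversion of this kind underlies the converse in \cite{MW}. Identity \eqref{eq:packing} below is the usual sphere packing count.

\section{Conclusion}
Over a modulo-additive channel with a fixed noise sequence, the finite state saving of the noise governs both sides of the comparison. A reliable block code yields an encoder that saves about as many bits as the code conveys. A rateless system with feedback and common randomness conveys about as many bits as any small encoder saves. IFB universality follows, with no universal source code in between.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
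\begin{lemma}\label{lem:code}
Suppose a block code of length $k$ with $M$ messages has average error $P_e$ over $b=\lfloor n/k\rfloor\ge1$ blocks. Then, for $s=q^k$,
\[
N_s(\vr z^n)\ge b\,\big[(1-P_e)\log M-2\big].
\]
\end{lemma}
\begin{proof}
For each $m$, the map $\vr w\mapsto E(m)+\vr w$ is a bijection of $\X^k$. Therefore
\begin{equation}\label{eq:packing}
\sum_{\vr w\in\X^k}Mp(\vr w)=\sum_{m}|D^{-1}(m)|=q^k .
\end{equation}
By convexity, $M^p\le1+Mp$ for $0\le p\le1$, so $\sum_{\vr w}M^{p(\vr w)}\le2q^k$. The lengths
\[
\lambda(\vr w)=\big\lceil k\log q+1-p(\vr w)\log M\big\rceil
\]
thus satisfy Kraft's inequality $\sum_{\vr w}2^{-\lambda(\vr w)}\le1$, and a binary prefix code with these lengths exists.

Let $F$ hold the unfinished $k$-block as its state, and emit the prefix codeword of each block when the block is complete. The output reveals the complete blocks and the final state reveals the rest, so $F\in\mathcal F(q^k)$. Finally,
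\[
|F(\vr z^n)|=\sum_{i=1}^b\lambda\big(\vr z_i^{[k]}\big)\le n\log q+2b-b(1-P_e)\log M .\qedhere
\]
\end{proof}

Let $R$ be IFB achievable, fix an integer $j\ge2$, and take the length $k$ given by $\epsilon=1/j^2$. For large $n$ and $b=\lfloor n/(jk)\rfloor$, some code of length $k$ with $M\ge2^{kR}$ has average error at most $1/j^2$ over $jb$ blocks. Using it $j$ times in a row gives a code of length $jk$ with $M^j$ messages. By the union bound, its average error over $b$ blocks is at most $1/j$. Lemma~\ref{lem:code}, with $s=q^{jk}$, gives
\[
\liminf_{n\to\infty}\frac{N_s(\vr z^n)}{n}\ge\Big(1-\frac1j\Big)R-\frac2{jk}\ge\Big(1-\frac1j\Big)R-\frac2j .
\]
Apply \eqref{eq:rho} and let $j\to\infty$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\subsection{The adaptive communication scheme}
Fix an integer $K\ge1$ and a \emph{dictionary} $G$, meaning a set of nonempty words of length at most $n$. Put
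\[
\mu(G)=\sum_{\vr w\in G}q^{-|\vr w|}.
\]
A uniformly random word of any given length has a prefix in $G$ with probability at most $\mu(G)$.

Cut the message into packets $m_1,m_2,\ldots\in\{0,1\}^K$. The common randomness consists of independent uniform codewords $\vr X(v)\in\X^n$, one for each $v\in\{0,1\}^K$. Time is divided into frames, the first of which starts at time $1$. At time $i$, if the current frame is the $j$-th and started at time $a$:
\begin{itemize}
\item The transmitter sends $X_i(m_j)$.
\item If $\vr y_a^i-\vr X_a^i(v)\in G$ for some $v$, the receiver outputs the first such $v$ and feeds back $1$, which ends the frame. Otherwise it feeds back $0$.
\end{itemize}

Now parse the noise as
\begin{equation}\label{eq:parse}
\vr z^n=\vr w_1\vr w_2\cdots\vr w_B\,\vr r ,
\end{equation}
where each phrase $\vr w_j$ is the shortest prefix of the remaining string that lies in $G$, and the possibly empty remainder $\vr r$ has no prefix in $G$. This parsing depends only on $\vr z^n$ and $G$.

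\begin{lemma}[One packet per phrase]\label{lem:scheme}
With probability at least $1-n2^K\mu(G)$, the receiver outputs exactly $m_1,\ldots,m_B$.
\end{lemma}
\begin{proof}
Let $a_j$ be the starting position of the $j$-th nonempty piece of \eqref{eq:parse}. There are at most $n$ such positions, and they are not random. For each $j$ and each $v\ne m_j$, the word
\[
\vr z_{a_j}^n+\vr X_{a_j}^n(m_j)-\vr X_{a_j}^n(v)
\]
is uniformly distributed. So with probability at least $1-n2^K\mu(G)$, none of these words has a prefix in $G$.

On this event, suppose frame $j$ starts at $a_j$, as it does for $j=1$. No wrong packet passes the test in this frame. For $v=m_j$ the tested word is the true noise. If $j\le B$, the frame therefore ends with the last letter of $\vr w_j$ and outputs $m_j$. If the piece is $\vr r$, nothing is output. Induction on $j$ completes the proof.
\end{proof}

\subsection{The dictionary}
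For a threshold $T>0$, take
\[
G=\{\vr w:\ 1\le|\vr w|\le n,\ N_s(\vr w)\ge T\}.
\]

\begin{lemma}[The dictionary is small]\label{lem:small}
\[
\mu(G)\le2ns^2(nsq)^{sq}\,2^{-T}.
\]
\end{lemma}
\begin{proof}
$G$ is the union, over $F\in\mathcal F(s)$, of the sets
\[
G_F=\{\vr w:\ 1\le|\vr w|\le n,\ |F(\vr w)|\le|\vr w|\log q-T\}.
\]
A word of length $t$ in $G_F$ is determined by its final state, with at most $s$ possibilities, and its output, with fewer than $2q^t2^{-T}$ possibilities. Summing over $t$ gives $\mu(G_F)\le2ns2^{-T}$.

It remains to count the distinct sets $G_F$. Such a set depends only on the initial state and, for each pair of a state and a letter, on the next state and the \emph{length} of the output. These lengths may be capped at $nq-1$ without changing $G_F$, because $nq-1\ge n\log q$ and a word that uses so long an output is excluded either way. Number the states within $\{1,\ldots,s\}$, filling in unused table entries arbitrarily. Each of the $sq$ entries then has $s\cdot nq$ possible values, so there are at most $s(nsq)^{sq}$ distinct sets.
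\end{proof}

\begin{lemma}[There are many phrases]\label{lem:many}
\[
N_s(\vr z^n)\le(B+1)(T+\log q).
\]
\end{lemma}
\begin{proof}
For $F\in\mathcal F(s)$, the output on a concatenation $\vr u\vr w$ is $F(\vr u)F'(\vr w)$, where $F'\in\mathcal F(s)$ is $F$ started from the state reached after $\vr u$. Hence
\[
N_s(\vr u\vr w)\le N_s(\vr u)+N_s(\vr w).
\]
A phrase without its last letter is not in $G$, so it saves less than $T$, and one letter saves at most $\log q$. Thus $N_s(\vr w_j)<T+\log q$. Also $N_s(\vr r)<T$. Adding over the pieces of \eqref{eq:parse} gives the claim.
\end{proof}

\subsection{Proof of the theorem}
Choose
\begin{equation}\label{eq:KT}
K=\big\lceil\sqrt{cn\log q}\,\big\rceil,\qquad T=K+c-\log q>0 .
\end{equation}
By Lemmas~\ref{lem:scheme} and~\ref{lem:small}, the receiver outputs the first $BK$ message bits, except with probability at most
\[
2qn^2s^2(nsq)^{sq}\,2^{-c}\le(nsq)^{sq+2}\,2^{-c}=\epsilon .
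\]
Write $N=N_s(\vr z^n)$. Then $N\le n\log q$, and $N\le(B+1)(K+c)$ by Lemma~\ref{lem:many}. Therefore
\begin{equation}\label{eq:rate}
BK\ge N-\frac{cN}{K+c}-K\ge N-2\sqrt{cn\log q}-1 .
\end{equation}
Dividing by $n$ gives \eqref{eq:finite}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:rho}}\label{app:rho}
Apply Theorem~\ref{thm:finite} with $s_n=\lceil\sqrt n\,\rceil$ states and error $1/(n+1)$. Then $c=O(\sqrt n\log n)$, so both the error and the overhead in \eqref{eq:finite} tend to zero. For each fixed $s$ and all large $n$, $N_{s_n}\ge N_s$. By \eqref{eq:rho},
\[
\liminf_{n\to\infty}\frac{N_{s_n}(\vr z^n)}{n}\ge(1-\rho(\vr z))\log q ,
\]
which proves the theorem. Together with Theorem~\ref{thm:converse} it gives Corollary~\ref{cor:univ}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:L}}\label{app:L}
This appendix is not used in the proof of the main result.

First, Lemma~\ref{lem:scheme} extends to dictionaries $G_{\vr u}$ that depend on the noise $\vr u$ preceding the frame, with $\max_{\vr u}\mu(G_{\vr u})$ in place of $\mu(G)$. The receiver estimates $\vr u$ by subtracting from the channel output the code symbols of the packets it has decoded. The parsing and the union bound use, at position $a$, the nonrandom dictionary $G_{\vr z^{a-1}}$. In the induction, all earlier packets and frame boundaries are correct, so the receiver's estimate is exact and it uses that same dictionary.

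Put $A=n\log q$ and $c=\log(nq/\epsilon)\ge1$, and choose $K,T$ by \eqref{eq:KT}. In the sum $Z=\sum_{\vr w\in\X^n}2^{-L(\vr w)}$, each code length up to $A$ contributes at most $1$, and all longer codewords together contribute at most $1$. So $Z\le A+2\le2nq\le2^{c+1}$.

Let $P=2^{-L}/Z$ on $\X^n$. For $|\vr u|\le n$, let $P(\vr u)>0$ be the probability of the prefix $\vr u$, and set
\[
W(\vr u)=|\vr u|\log q+\log P(\vr u).
\]
Then $W$ is zero on the empty word, grows by at most $\log q$ per letter, and satisfies
\[
A-L(\vr z^n)-c-1\le W(\vr z^n)\le A .
\]

Let $G_{\vr u}$ consist of the words $\vr w$ with $|\vr u\vr w|\le n$ and $W(\vr u\vr w)-W(\vr u)\ge T$ that have no proper prefix with this property. It is prefix free, so
\[
\mu(G_{\vr u})\le2^{-T}\sum_{\vr w\in G_{\vr u}}\frac{P(\vr u\vr w)}{P(\vr u)}\le2^{-T}.
\]
The failure probability is thus at most $n2^{K-T}=\epsilon$.

Over each piece of the parsing, $W$ grows by less than $T+\log q=K+c$. Hence $W(\vr z^n)\le(B+1)(K+c)$, and \eqref{eq:rate} applies with $N=W(\vr z^n)$:
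\[
BK\ge A-L(\vr z^n)-2\sqrt{cA}-(c+2).
\]
If $A\ge9c$, then $c+2\le3c\le\sqrt{cA}$, and division by $n$ gives the stated rate. If $A<9c$, the stated rate is negative and $BK\ge0$ suffices. \hfill$\Box$

\end{document}
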